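# ON THE NUMBER OF EVALUATIONS OF A LÉVY DENSITY NEEDED FOR EXACT SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose the Lévy density $\varphi$ of a nonnegative infinitely divisible random variable is known to satisfy $|\varphi-\lambda|\le\varepsilon\lambda$, for a given Lévy density $\lambda$ and a given nondecreasing function $\varepsilon\le 1/2$, and is otherwise accessible only by pointwise evaluation. We count the evaluations needed for exact sampling, all other operations being free. A reduction due to Chi covers $\varepsilon(t)=O(t)$ as $t\to0$. We show that this rate is optimal: a finite expected number of evaluations is achievable for every $\lambda$ if and only if $\varepsilon(t)=O(t)$. It is achievable for every nonincreasing $\lambda$ if and only if $\varepsilon(t)=O(\sqrt t)$, and for every self-decomposable $\lambda$ if and only if $\varepsilon(t)=O(t^a)$ for some $a>0$. We also give two-sided tail bounds for the class $\lambda\le\varphi\le\lambda+\chi$ when $\lambda$ is nonincreasing and neither $\lambda$ nor $\chi$ is integrable. For example, if $\lambda$ is a Gamma Lévy density of shape $\kappa$ and $\chi$ is stable of index $\alpha\in(0,1)$, then a finite expectation is achievable exactly when $\kappa>\alpha/(1-\alpha)$.

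*Keywords:* infinitely divisible; exact sampling; lower bound; query complexity; self-decomposable

2020 Mathematics Subject Classification: Primary 60E07; Secondary 65C10, 68Q17

## 1. Introduction

A nonnegative infinitely divisible (i.d.) random variable without drift is the sum of the points of a Poisson process. When the intensity of the process, called the Lévy density, is not integrable, the sum has infinitely many terms. Exact samplers have nevertheless been found for a number of families (see [4, 5, 9] and the references there). Chi [3, Proposition 4.4] showed that any such sampler extends to nearby Lévy densities: if one can sample for $\lambda$, then one can sample for every $\varphi$ with

$$\varphi(t)=[1+O(t)]\lambda(t),\qquad t\to0. \tag{1.1}$$

The same rate, with $\lambda$ stable, is the sufficient condition given for the more recent first-passage algorithm in [8, Section 1.1]. Its role is to make $\varphi-\lambda$ integrable, whatever $\lambda$ is. The difference can then be handled by thinning [12], with a Poisson number of evaluations of $\varphi$.

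Thinning generates individual jumps although only their sum is wanted, so one might expect (1.1) to be far from necessary. In this paper, we determine how far it can be relaxed. A sampler is told that $|\varphi-\lambda|\le\varepsilon\lambda$, where $\varepsilon\le1/2$ is nondecreasing. It may do anything with $\lambda$ and $\varepsilon$, and its cost is the number $N$ of points at which it evaluates $\varphi$. Three thresholds appear (Theorem 6.1).

- For general $\lambda$, (1.1) cannot be relaxed at all. If $\varepsilon(t)\ne O(t)$, there is a smooth $\lambda$ for which every sampler has $\mathrm EN=\infty$. The same holds for $\mathrm Ef(N)$, for any prescribed $f$ increasing to infinity.
- For nonincreasing $\lambda$, the threshold is $\varepsilon(t)=O(\sqrt t)$. At this rate $N$ can be given an exponential tail. Beyond it, $\mathrm Ef(N)=\infty$ can again be forced.
- For self-decomposable $\lambda$, the threshold is $\varepsilon(t)=O(t^a)$ for some $a>0$. At such a rate all moments of $N$ can be made finite. Otherwise, there is a $\lambda$ for which none can.

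The lower bounds rest on one observation. Cut $(0,\infty)$ into very short intervals and add a Lévy density $\chi$ to $\lambda$ on a random half of them. The resulting i.d. distribution is close to the one with Lévy density $\lambda+\chi/2$, yet $n$ evaluations miss the change with probability at least $2^{-n}$. So a sampler that has made $n$ evaluations can only rarely output a value that is very unlikely under $\lambda+\chi/2$. Section 3 makes this precise.

The upper bounds need a way to account for infinitely many jumps without examining them. In Section 4, we lay the candidate jumps end to end and cross them by a random walk, whose steps are uniform summands taken from the known part of the distribution. A correction at each point where the walk lands accounts exactly for all the candidates it has passed.

Both arguments have precedents. Comparing the probabilities of one finite run under two inputs is how necessary conditions for Bernoulli factories are obtained [11, 14]. For other impossibility results and query bounds in random variate generation, see [2, 10]. Hiding a small unknown shift in a uniform summand, and slicing a unimodal density into uniform ones, are the ideas behind Wilson's multishift coupler [16]. The separate treatment of large and small jumps in Section 5 is modeled on Montgomery-Smith's estimate for Rademacher sums [13]. We know of no earlier lower bound on the number of evaluations of a Lévy density.

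The cost model limits what we claim. The lower bounds do not cover methods that are given exact integrals of $\varphi$, such as its characteristic function [6], and the shape restrictions above concern $\lambda$, not $\varphi$. The upper bounds count evaluations only. They use infinite series built from the known densities, and we make no claim about running time.

Section 5 applies the two tools to the class $\lambda\le\varphi\le\lambda+\chi$ with $\lambda$ nonincreasing, and finds the optimal tails for Gamma and stable examples. Section 6 establishes the three thresholds.

## 2. Preliminaries

### 2.1. Notation

A Lévy density is a measurable $\varphi:(0,\infty)\to[0,\infty)$ with $\int(1\wedge t)\varphi(t)\,\mathrm dt<\infty$. Write $\bar\varphi(t)=\int_t^\infty\varphi$. Let $\mathrm{ID}(\varphi)$ be the distribution with Laplace transform $\exp\{-\int(1-\mathrm e^{-\theta t})\varphi(t)\,\mathrm dt\}$, and let $X_\varphi$ denote a variable with this distribution. We call $\varphi$ self-decomposable if $t\varphi(t)$ is nonincreasing (cf. [15, Corollary 15.11]).

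For Lévy densities $\lambda$ and $\chi$, the *band* $[\lambda,\lambda+\chi]$ is the set of Lévy densities $\varphi$ with $\lambda\le\varphi\le\lambda+\chi$. Throughout, $n$ is a positive integer, and $c$ and $C$ are positive constants that may vary between occurrences.

### 2.2. Samplers and thinning

A *sampler* for a class $\mathcal F$ of Lévy densities is a measurable rule that, given a random seed and the values of $\varphi$ seen so far, either chooses a new point at which to evaluate $\varphi$, or stops and outputs a number $X$. For each $\varphi\in\mathcal F$, it must stop with probability 1 and give $X\sim\mathrm{ID}(\varphi)$. Denote by $N$ the number of evaluations, and by $\mathrm P_\varphi$ the law of the run on input $\varphi$. A sampler has an *exponential tail* if $\sup_{\varphi\in\mathcal F}\mathrm P_\varphi\{N>n\}\le C\mathrm e^{-cn}$ for all $n$.

The rule and the law of the seed may depend on $\mathcal F$ in any way. In particular, the seed may contain draws from $\mathrm{ID}(\lambda)$ and from its conditional versions. Hence the procedure of [3, Proposition 4.4] is a sampler when its compound Poisson step is carried out by thinning.

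If $\int\chi<\infty$, thinning gives a sampler for $[\lambda,\lambda+\chi]$ with an exponential tail. Draw a Poisson process with intensity $\chi$, keep each point $t$ with probability $[\varphi(t)-\lambda(t)]/\chi(t)$, and add the kept points to an independent $X_\lambda$.

### 2.3. Poisson sums

Let $Y$ be the sum of a function $f\ge0$ over a Poisson process with intensity $\nu$. Suppose its mean $m=\int f\nu$ and variance $\sigma^2=\int f^2\nu$ are finite and positive. Since $\mathrm E\mathrm e^{-\theta Y}\le\exp(-\theta m+\theta^2\sigma^2/2)$ for $\theta>0$,

$$\mathrm P\{Y\le m-x\}\le \mathrm e^{-x^2/(2\sigma^2)},\qquad x>0. \tag{2.1}$$

If $f\le b$, then $\sigma^2\le bm$ and $\mathrm E2^{Y/b}\le \mathrm e^{m/b}$, so

$$\mathrm P\{Y\le m/2\}\le \mathrm e^{-m/(8b)},\qquad \mathrm P\{Y\ge 2m\}\le \mathrm e^{-m/(3b)}. \tag{2.2}$$

Given $\chi$, define for $n<\int\chi$

$$\tau(n)=\max\{t:\bar\chi(t)=n\},\qquad r(n)=\int[t\wedge\tau(n)]\chi(t)\,\mathrm dt .$$

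Note that $r(n)\ge n\tau(n)$. Let $b_1\ge b_2\ge\cdots$ be the points of a Poisson process with intensity $\chi$, and let $R_k=\sum_{\ell>k}b_\ell$ for $k\ge0$.

**Lemma 2.1.** *Whenever the values of $r$ are defined,*

$$\mathrm P\{R_{2n}>2r(n)\}\le2\mathrm e^{-n/3},\qquad \mathrm P\{X_{\chi/2}\le r(48n)/4\}\le \mathrm e^{-3n}.$$

*Proof.* By (2.2), fewer than $2n$ points exceed $\tau(n)$, except with probability at most $\mathrm e^{-n/3}$. In that case $R_{2n}\le\sum_\ell[b_\ell\wedge\tau(n)]$. This sum has mean $r(n)\ge n\tau(n)$, so (2.2) gives the first bound. For the second, apply (2.2) with $\nu=\chi/2$, $b=\tau(48n)$ and $f(t)=t\wedge b$, for which $m=r(48n)/2\ge24nb$. ∎

## 3. A lower bound for all samplers

### 3.1. Main result

**Theorem 3.1.** *For any sampler for $[\lambda,\lambda+\chi]$, any $n$ and any Borel set $B$,*

$$\mathrm P_\lambda\{N\le n,\ X\in B\}\le4^n\,\mathrm P\{X_{\lambda+\chi/2}\in B\}.$$

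*Proof.* Fix a smooth $\rho\ge0$ supported in $[-3/4,3/4]$ with $\sum_{k\in\mathbb Z}\rho(x-k)=1$. Let $\zeta_k$ be independent fair bits, independent of the seed. For $h>0$, put

$$\xi_h(t)=\sum_k\zeta_k\,\rho(t/h-k).$$

Then $\lambda+\xi_h\chi$ is a random member of the band. Let $\mu_h$ be the average of $\mathrm{ID}(\lambda+\xi_h\chi)$ over the bits.

Fix a seed for which the run on $\lambda$ stops after at most $n$ evaluations. Each evaluation point lies in the supports of at most two of the functions $\rho(\cdot/h-k)$. So with probability at least $4^{-n}$, $\xi_h$ vanishes near all these points, and then the run on $\lambda+\xi_h\chi$ is identical to the run on $\lambda$. Integrating over the seed, for every bounded continuous $f\ge0$,

$$\mathrm E_\lambda[f(X)\mathbf 1\{N\le n\}]\le4^n\int f\,\mathrm d\mu_h. \tag{3.1}$$

Given $\theta>0$, write

$$\int(1-\mathrm e^{-\theta t})\xi_h(t)\chi(t)\,\mathrm dt=\sum_k\zeta_ka_k,\qquad a_k=\int(1-\mathrm e^{-\theta t})\rho(t/h-k)\chi(t)\,\mathrm dt .$$

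The sum $a=\sum_ka_k$ is finite and does not depend on $h$, while $\max_ka_k\to0$ as $h\to0$. Thus $\sum_k\zeta_ka_k$ has mean $a/2$ and variance tending to 0. By convergence of Laplace transforms, $\mu_h\to\mathrm{ID}(\lambda+\chi/2)$ weakly.

Let $h\to0$ in (3.1). The resulting inequality between two finite measures holds for all bounded continuous $f\ge0$, and hence for all Borel sets. ∎

**Remark 3.1.** The proof uses only inputs $\lambda+\xi\chi$ with $\xi$ smooth. If $\lambda$ and $\chi$ are smooth, the bound therefore persists when the sampler is promised a smooth input and each evaluation also returns all derivatives of $\varphi$.

### 3.2. Formulation as a tail bound

**Proposition 3.1.** *Let $\lambda=\lambda'+\lambda''$ be a sum of Lévy densities with $\sigma^2=\int t^2\lambda'(t)\,\mathrm dt<\infty$, and let $48n<\int\chi$. Then every sampler for $[\lambda,\lambda+\chi]$ satisfies*

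$$\mathrm P_\lambda\{N>n\}\ge\tfrac34\,\mathrm P\{X_{\lambda''}+5\sigma\sqrt n\le r(48n)/4\}-2\mathrm e^{-n}.$$

*Proof.* Let $x=r(48n)/4-5\sigma\sqrt n$, $m=\mathrm EX_{\lambda'}$ and $B=(-\infty,m+2\sigma+x]$. By Chebyshev's inequality,

$$\mathrm P_\lambda\{X\in B\}\ge\tfrac34\mathrm P\{X_{\lambda''}\le x\}.$$

Take $X_{\lambda'}$, $X_{\lambda''}$ and $X_{\chi/2}$ independent. If their sum lies in $B$, then either $X_{\lambda'}<m-3\sigma\sqrt n$ or $X_{\chi/2}\le r(48n)/4$. By (2.1) and Lemma 2.1, this has probability at most $2\mathrm e^{-3n}$. Theorem 3.1 now gives $\mathrm P_\lambda\{N\le n,X\in B\}\le2\cdot4^n\mathrm e^{-3n}\le2\mathrm e^{-n}$. Subtracting completes the proof. ∎

## 4. A sampling procedure

### 4.1. A procedure for general bands

A *uniform representation* of $\mathrm{ID}(\lambda)$ is a sequence of nonnegative random variables $(A,D_1,D_2,\dots)$ such that

$$A+\sum_iD_iU_i\sim\mathrm{ID}(\lambda),$$

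where the $U_i$ are i.i.d. $\mathrm{Unif}(0,1)$ and independent of the sequence. Finite sequences are padded with zeros. Put $V_i=D_iU_i$ and $W_k=V_1+\cdots+V_k$, with $W_0=0$. Suppose that $W_\infty>0$ with probability 1 and that $\int\chi=\infty$.

**Algorithm 4.1.** (*Sampling for $\varphi\in[\lambda,\lambda+\chi]$.*)

1. Sample $A$, $(D_i)$ and $(U_i)$. Independently, sample the points $(b_\ell)$ of Section 2.3 and i.i.d. marks $U'_\ell\sim\mathrm{Unif}(0,1)$.
2. Set $T=\min\{k:W_k\ge R_k\}$.
3. Let $u(x)=\mathbf 1\{U'_\ell\,\chi(b_\ell)\le\varphi(b_\ell)-\lambda(b_\ell)\}$ for $x\in[R_\ell,R_{\ell-1})$, $\ell\ge1$, and $u(x)=0$ elsewhere. Evaluating $\varphi$ only where needed, output

$$X=A+W_\infty+\sum_{i=1}^T(D_i-V_i)\,u(W_i)+\int_{W_T}^\infty u(x)\,\mathrm dx .$$

**Theorem 4.1.** *Algorithm 4.1 is a sampler for $[\lambda,\lambda+\chi]$, and for every $\varphi$ in the band,*

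$$\mathrm P_\varphi\{N>2n\}\le\mathrm P\{W_n<R_n\}.$$

The proof uses the familiar measure-preserving map that pushes a set to one end of an interval.

**Lemma 4.1.** *Let $u:[0,D]\to\{0,1\}$ be measurable, and let $H(v)=v+(D-v)u(v)-\int_0^vu$. If $V\sim\mathrm{Unif}(0,D)$, then $H(V)\sim\mathrm{Unif}(0,D)$.*

*Proof.* Let $F(v)=\int_0^vu$. For continuous $f$, substitution gives

$$\begin{aligned}\int_0^Df(H(v))\,\mathrm dv&=\int_0^Df(D-F(v))u(v)\,\mathrm dv+\int_0^Df(v-F(v))[1-u(v)]\,\mathrm dv\\&=\int_{D-F(D)}^Df+\int_0^{D-F(D)}f=\int_0^Df.\qquad∎\end{aligned}$$

*Proof of Theorem 4.1.* Since $W_k\uparrow W_\infty>0$ and $R_k\downarrow0$, $T$ is finite and $\{T>n\}=\{W_n<R_n\}$. As $W_T\ge R_T$, the integral in step 3 requires $\varphi$ only at $b_1,\dots,b_T$. The sum requires at most $T$ further values. Hence $N\le2T$.

To identify the law of $X$, condition on $A$, $(D_i)$, $(b_\ell)$ and $(U'_\ell)$, so that $u$ is fixed. Define

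$$V_i'=V_i+\mathbf 1\{i\le T\}\Big[(D_i-V_i)u(W_i)-\int_{W_{i-1}}^{W_i}u\Big].$$

The event $\{i\le T\}$ and the variables $V'_1,\dots,V'_{i-1}$ are determined by $V_1,\dots,V_{i-1}$. Given the latter, $V_i'\sim\mathrm{Unif}(0,D_i)$. This is trivial if $i>T$ or $D_i=0$, and otherwise follows from Lemma 4.1 applied to $u(W_{i-1}+\cdot)$. So the sequence $(V_i')$ has the same conditional law as $(V_i)$.

It follows that $A+\sum_iV_i'\sim\mathrm{ID}(\lambda)$, independently of $(b_\ell,U'_\ell)_{\ell\ge1}$. By telescoping,

$$X=A+\sum_iV_i'+\int_0^\infty u .$$

The last integral is the sum of the points $b_\ell$ kept by thinning, so it follows $\mathrm{ID}(\varphi-\lambda)$. Therefore $X\sim\mathrm{ID}(\varphi)$. ∎

**Corollary 4.1.** *The band $[\lambda,\lambda+\chi]$ has a sampler if and only if $\int\lambda=\infty$ or $\int\chi<\infty$.*

*Proof.* By Section 2.2, we may assume $\int\chi=\infty$. If $\int\lambda=\infty$, then $\mathrm{ID}(\lambda/2)$ has a density $g$ [15, Theorem 27.7]. The density $g*g$ of $\mathrm{ID}(\lambda)$ is the increasing limit of the continuous functions $(g\wedge k)*g$. The region strictly under its graph is thus open, and so is a countable disjoint union of rectangles. Hence $\mathrm{ID}(\lambda)$ is a mixture of uniform distributions on intervals. This gives a representation with $D_1>0$, and Theorem 4.1 applies.

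If $\int\lambda<\infty$, then a sampler must have $\mathrm P_\lambda\{X=0\}>0$. But Theorem 3.1 gives $\mathrm P_\lambda\{N\le n,X=0\}=0$ for all $n$. ∎

### 4.2. Two designs for nonincreasing Lévy densities

Let $\lambda$ be nonincreasing, and let $(t_k,h_k)$ be the points of a unit-rate Poisson process on $\{(t,h):0<h<\lambda(t)\}$. Then $\sum_kt_k\sim\mathrm{ID}(\lambda)$. The part of the region below any height $h$ has finite area $\int(\lambda\wedge h)$, so we can list the points by increasing height.

Put $Z(h)=\sup\{t:\lambda(t)>h\}$, with $\sup\emptyset=0$, and $Z_k=Z(h_k)$. Given the heights, the $t_k$ are independent and $t_k\sim\mathrm{Unif}(0,Z_k)$. Also $\sum_kZ_k<\infty$ with probability 1, because

$$\int[1\wedge Z(h)]Z(h)\,\mathrm dh\le2\int(1\wedge t)\lambda(t)\,\mathrm dt .$$

The *separate design* is the representation $A=0$, $D_k=Z_k$, in which $V_k=t_k$.

The *pooled design* extracts one wide uniform summand from all the jumps. We use two classical facts [7, Chapter 1]. Symmetric unimodal distributions are closed under convolution and weak limits. Each of them is the law of $D(U-1/2)$ for some $D\ge0$ independent of $U\sim\mathrm{Unif}(0,1)$.

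Apply these facts, given the heights, to $Y=\sum_k(t_k-Z_k/2)$. With $A=(\sum_kZ_k-D)/2\ge0$, we obtain a one-term representation $A+DU\sim\mathrm{ID}(\lambda)$. Its summand $V=DU$ has the law of $2|Y|$. If $\int\lambda=\infty$, then $V>0$ with probability 1.

**Lemma 4.2.** *Let $V_1,\dots,V_n$ be independent pooled summands for nonincreasing Lévy densities $\lambda_1,\dots,\lambda_n$. Suppose $z>0$ and $\int(t\wedge z)^2\lambda_i(t)\,\mathrm dt\ge v\ge z^2/2$ for all $i$. Then*

$$\mathrm P\{V_1+\cdots+V_n<n\sqrt v/1152\}\le \mathrm e^{-n/1152}.$$

*Proof.* By the Paley–Zygmund inequality, a variable $Q\ge0$ with $\mathrm EQ^2\le3(\mathrm EQ)^2$ satisfies $\mathrm P\{Q\ge\mathrm EQ/2\}\ge1/12$.

Fix $i$ and take $Q=\sum_k(t_k\wedge z)^2$, summed over the points for $\lambda_i$. Then $\mathrm EQ\ge v$ and $\operatorname{Var}Q\le z^2\mathrm EQ\le2(\mathrm EQ)^2$. Since $S:=\sum_kZ_k^2\ge Q$, we get $\mathrm P\{S\ge v/2\}\ge1/12$.

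Given the heights, $\mathrm EY^2=S/12$, and $\mathrm EY^4\le3(\mathrm EY^2)^2$ because uniform variables have negative fourth cumulant. So $Y^2\ge S/24$ with conditional probability at least $1/12$. Thus

$$\mathrm P\{V_i\ge\sqrt v/4\}\ge\mathrm P\{4Y^2\ge v/12\}\ge1/144.$$

The result follows from the bound $\mathrm P\{\mathrm{Binomial}(n,p)\le np/2\}\le \mathrm e^{-np/8}$. ∎

## 5. Complexity when $\lambda$ is nonincreasing

In this section, $\lambda$ is nonincreasing and $\int\lambda=\int\chi=\infty$.

### 5.1. Two-sided bounds

Let

$$p(n)=\inf\ \sup_{\varphi\in[\lambda,\lambda+\chi]}\mathrm P_\varphi\{N>n\},$$

where the infimum is over all samplers for the band. Let $y=y(n)$ be the unique solution of $\int[1\wedge(t/y)]^2\lambda(t)\,\mathrm dt=n$, and define

$$J_n=ny+X_{\lambda\mathbf 1_{(y,\infty)}} .$$

The law of $J_n$ depends only on $\lambda$, and $r(n)$ depends only on $\chi$. The next result shows that the complexity is governed by a comparison of the two.

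**Theorem 5.1.** *There are absolute constants $c$ and $C$ such that, for all $n$,*

$$p(n)\ge\tfrac34\mathrm P\{J_n\le r(48n)/20\}-2\mathrm e^{-n},\qquad p(14n)\le\mathrm P\{J_n\le Cr(n)\}+C\mathrm e^{-cn}.$$

*Proof.* For the first bound, use Proposition 3.1 with $\lambda'=\lambda\mathbf 1_{(0,y]}$, for which $\sigma\sqrt n\le ny$.

For the second, let $\lambda_1=\lambda\wedge\lambda(y)$ and $\lambda_2=\lambda-\lambda_1$. Both are nonincreasing. Put $G_i=\int[1\wedge(t/y)]^2\lambda_i(t)\,\mathrm dt$, so that $G_1+G_2=n$. Then

$$\int\lambda_1=y\lambda(y)+\bar\lambda(y)\le3G_1\le3n,$$

and so $\int\lambda_2=\infty$. Represent $\mathrm{ID}(\lambda)$ by $n$ independent pooled summands for $\lambda_2/n$, followed by the separate design for $\lambda_1$. By (2.2), except with probability at most $\mathrm e^{-n}$, $\lambda_1$ has at most $6n$ jumps. In that case $W_{7n}$ includes all the summands.

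If $G_1\ge n/2$, then $\int(t\wedge y)\lambda_1(t)\,\mathrm dt\ge ny/2$. By (2.2), the jumps of $\lambda_1$ then add up to at least $ny/4$, except with probability at most $\mathrm e^{-n/16}$. If instead $G_2\ge n/2$, apply Lemma 4.2 with $z=y$ and $v=y^2/2$. The pooled summands then add up to at least $cny$, except with probability at most $\mathrm e^{-cn}$.

Moreover, the jumps of $\lambda_1$ that exceed $y$ add up to a copy of $X_{\lambda\mathbf 1_{(y,\infty)}}$. With $J_n$ defined by this copy, $W_{7n}\ge cJ_n$ outside an event of probability at most $C\mathrm e^{-cn}$. Since $R_{7n}\le R_{2n}$, Theorem 4.1 and Lemma 2.1 finish the proof. ∎

The sampler in this proof depends on $n$. In the next two subsections, one sampler serves for all $n$.

### 5.2. A condition for an exponential tail

**Proposition 5.1.** *If $H^2:=\int\chi^2/\lambda<\infty$, with $0/0=0$, then $[\lambda,\lambda+\chi]$ has a sampler with an exponential tail.*

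*Proof.* Let $w_i=w_1i^{-3/2}$, with $w_1$ chosen so that $\sum_iw_i=1$. Represent $\mathrm{ID}(\lambda)$ by independent pooled designs for $w_1\lambda,w_2\lambda,\dots$. Write $\tau=\tau(n)$. By the Cauchy–Schwarz inequality,

$$r(n)^2\le H^2\int(t\wedge\tau)^2\lambda(t)\,\mathrm dt .$$

Hence, for $i\le n$,

$$\int(t\wedge\tau)^2w_i\lambda(t)\,\mathrm dt\ge v:=\frac{w_1r(n)^2}{n^{3/2}H^2}\ge\frac{w_1\sqrt n}{H^2}\,\tau^2 .$$

For large $n$, Lemma 4.2 applies with $z=\tau$. It gives $W_n\ge cn^{1/4}r(n)/H\ge2r(n)$, except with probability at most $\mathrm e^{-n/1152}$. By Theorem 4.1 and Lemma 2.1, $\mathrm P_\varphi\{N>4n\}\le3\mathrm e^{-n/1152}$ for all large $n$ and all $\varphi$ in the band. ∎

### 5.3. Examples with a stable envelope

We first record a bound for Algorithm 4.1 under the separate design.

**Lemma 5.1.** *Let $k,z>0$ satisfy $kz\ge2r(n)$, and let $\mu=\bar\lambda(2z)\wedge(n/2)$. Under the separate design, for every $\varphi$ in the band,*

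$$\mathrm P_\varphi\{N>4n\}\le\mathrm P\{\mathrm{Poisson}(\mu)<k\}+3\mathrm e^{-n/3}.$$

*Proof.* Choose $h$ with $\int(\lambda\wedge h)=n$. Except with probability at most $\mathrm e^{-n/3}$, all points below height $h$ contribute to $W_{2n}$. The number of these points with first coordinate above $z$ is Poisson with mean $\int_z^\infty(\lambda\wedge h)$.

If $\lambda(2z)\le h$, this mean is at least $\bar\lambda(2z)$. Otherwise $\lambda\wedge h=h$ on $(0,2z]$, and the mean is at least $n/2$. When at least $k$ such points contribute, $W_{2n}\ge2r(n)$. Now apply Theorem 4.1 and Lemma 2.1. ∎

**Theorem 5.2.** *Suppose $\bar\chi(t)\asymp t^{-\alpha}$ as $t\to0$, where $0<\alpha<1$. For all large $n$, the lower bounds below hold for every sampler on input $\lambda$, and the upper bounds hold for the separate design on every input. The constants depend on the band.*

*(a) If $t\lambda(t)$ is bounded near 0, then*

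$$c\exp\{-\bar\lambda(n^{1-1/\alpha})\}\le\mathrm P\{N>n\}\le C\exp\{-\bar\lambda(n^{1-1/\alpha})\}.$$

*(b) If $\bar\lambda(t)\asymp t^{-\beta}$ as $t\to0$, with $0<\beta<\alpha$, then*

$$\exp(-Cn^\gamma)\le\mathrm P\{N>n\}\le\exp(-cn^\gamma),\qquad\gamma=\frac{\beta(1-\alpha)}{\alpha(1-\beta)}.$$

*The upper bound also holds for $\beta=\alpha$, where $\gamma=1$.*

*Proof.* We have $\tau(n)\asymp n^{-1/\alpha}$ and $r(n)=\int_0^{\tau(n)}\bar\chi\asymp n^{1-1/\alpha}$. By requiring that no jump exceed $z$ and applying Markov's inequality to the rest,

$$\mathrm P\Big\{X_\lambda\le2\int_0^zt\lambda(t)\,\mathrm dt\Big\}\ge\tfrac12\mathrm e^{-\bar\lambda(z)}.$$

So Proposition 3.1 with $\lambda'=0$ yields

$$\mathrm P_\lambda\{N>n\}\ge\tfrac38\mathrm e^{-\bar\lambda(z)}-2\mathrm e^{-n}\quad\text{whenever}\quad\int_0^zt\lambda(t)\,\mathrm dt\le r(48n)/8. \tag{5.1}$$

(a) Near 0, $|\bar\lambda(s)-\bar\lambda(t)|\le C|\ln(s/t)|$. Thus a constant factor in the argument of $\bar\lambda$ changes $\mathrm e^{-\bar\lambda}$ by a bounded factor, and terms exponentially small in $n$ are negligible. For the lower bound, use (5.1) with $z$ a small multiple of $n^{1-1/\alpha}$. For the upper bound, use Lemma 5.1 with $k=1$ and $z=2r(n)$.

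(b) Let $z=Ln^{-\gamma/\beta}$ with $L>0$ fixed. For large $n$,

$$\bar\lambda(z)\asymp L^{-\beta}n^\gamma,\qquad\int_0^zt\lambda(t)\,\mathrm dt\le\int_0^z\bar\lambda\asymp z\bar\lambda(2z)\asymp L^{1-\beta}r(n),$$

with implied constants independent of $L$. For small $L$, (5.1) gives the lower bound, since $\gamma<1$. For large $L$ and $\gamma\le1$, we have $\mu=\bar\lambda(2z)\le n/2$, and Lemma 5.1 applies with $k=\mu/2$. The upper bound then follows from (2.2). ∎

**Remark 5.1.** (i) For the Gamma Lévy density $\kappa\mathrm e^{-t}/t$ and the Vervaat Lévy density $\kappa t^{-1}\mathbf 1\{t\le1\}$, the optimal tail has exact order $n^{-\kappa(1-\alpha)/\alpha}$. So a sampler with $\mathrm E_\varphi N<\infty$ throughout the band exists if and only if $\kappa>\alpha/(1-\alpha)$.

(ii) The Lévy density $\kappa\mathrm e^{-t}(1-t^a)/[t\ln(1/t)]$ of [3, Section 6.3], truncated at a point of $(0,1/\mathrm e]$, has $\bar\lambda(t)=\kappa\ln\ln(1/t)+O(1)$. The optimal tail is then of order $(\ln n)^{-\kappa}$.

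(iii) If $\varphi$ is only known to lie between two given positive multiples of $t^{-1-\alpha}$, an exponential tail is still achievable.

## 6. Sharp rates of perturbation

### 6.1. Main result

Let $\varepsilon:(0,\infty)\to[0,1/2]$ be nondecreasing, and let

$$\mathcal F(\lambda,\varepsilon)=[(1-\varepsilon)\lambda,(1+\varepsilon)\lambda].$$

Let $f\ge0$ be any nondecreasing unbounded function on the nonnegative integers.

**Theorem 6.1.** *In each statement, the samplers are for $\mathcal F(\lambda,\varepsilon)$, and $O(\cdot)$ refers to $t\to0$.*

*(a) If $\varepsilon(t)=O(t)$, then every Lévy density $\lambda$ has a sampler with an exponential tail. Otherwise, there is a $\lambda\in C^\infty(0,\infty)$ for which every sampler has $\mathrm E_\lambda f(N)=\infty$.*

*(b) If $\varepsilon(t)=O(\sqrt t)$, then every nonincreasing $\lambda$ has a sampler with an exponential tail. Otherwise, there is a completely monotone $\lambda$ for which every sampler has $\mathrm E_\lambda f(N)=\infty$.*

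*(c) If $\varepsilon(t)=O(t^a)$ for some $a>0$, then every self-decomposable $\lambda$ has a sampler with $\sup_\varphi\mathrm E_\varphi N^p<\infty$ for all $p>0$. Otherwise, there is a $\lambda$ with $t\lambda(t)$ completely monotone for which every sampler has $\mathrm E_\lambda N^p=\infty$ for all $p>0$.*

**Remark 6.1.** (i) The first half of (a) is the known case (1.1).

(ii) All three counterexamples have $\int\lambda=\infty$, so samplers for them exist by Corollary 4.1. The one in (c) is a generalized Gamma convolution [1].

(iii) The counterexamples use only smooth perturbations, so Remark 3.1 applies to them.

### 6.2. Proof of the upper bounds

The class is the band $[\lambda_0,\lambda_0+\chi]$ with $\lambda_0=(1-\varepsilon)\lambda$ and $\chi=2\varepsilon\lambda$. If $\int\chi<\infty$, thinning suffices, and this covers (a). So assume $\int\chi=\infty$, which forces $\int\lambda_0=\infty$.

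In (b), $\lambda_0$ is nonincreasing, and $\chi^2/\lambda_0\le8\varepsilon^2\lambda\le C(1\wedge t)\lambda$ is integrable. Hence Proposition 5.1 applies.

In (c), we may assume $a<1$. The function $t\lambda_0(t)$ is nonincreasing. It tends to $\infty$ as $t\to0$, since otherwise $\chi$ would be integrable. Therefore $\bar\lambda_0(t)/\ln(1/t)\to\infty$.

Also $t^2\lambda(t)\le\int_0^ts\lambda(s)\,\mathrm ds$, so $\chi(t)=O(t^{a-2})$. Enlarge the band by adding $t^{a-2}$ to $\chi$. Then $\bar\chi(t)\asymp t^{a-1}$ and $r(n)\asymp n^{-a/(1-a)}$. Lemma 5.1 with $k=1$ gives

$$\mathrm P_\varphi\{N>4n\}\le\exp\{-\bar\lambda_0(4r(n))\}+4\mathrm e^{-n/3},$$

which decays faster than every power of $n$. ∎

### 6.3. The counterexamples for (b) and (c)

We build $\lambda$ from blocks on widely separated scales. A block with about $K$ jumps of comparable size has a sum with relative spread of order $K^{-1/2}$. A relative change $\delta$ in its intensity moves the sum by about $\delta\sqrt K$ standard deviations. When the earlier blocks contribute little, this forces about $\delta^2K$ evaluations.

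In both cases, $\varepsilon(t)>0$ for all $t>0$. Let $g(x)=\mathrm e^{-x}$ for (b), and $g(x)=\mathrm e^{-x}/x$ for (c). Starting from $d_1=1$, we shall choose $z_1,z_2,\dots$ in turn, and set

$$\delta_j=\varepsilon(z_j),\qquad K_j=\frac{d_j}{z_j},\qquad n_j=\Big\lfloor\frac{\delta_j^2K_j}{10^6}\Big\rfloor,\qquad d_{j+1}=\frac{\delta_jd_j}{1600},$$

$$\lambda_j(t)=\frac{K_j}{z_j}\,g(t/z_j),\qquad\lambda=\sum_j\lambda_j .$$

The choices will ensure $n_j\ge1$, so that $K_j\ge1$ and $\int\lambda=\infty$. The variable $X_{\lambda_j}$ has mean $d_j$ and variance at most $2d_jz_j$. Since $\sum_jd_j<\infty$ and $\lambda_j(t)\le d_j/t^2$, $\lambda$ is a Lévy density. It has the required complete monotonicity because $\lambda(t)$ in (b), and $t\lambda(t)$ in (c), is a convergent positive combination of decaying exponentials.

Fix a smooth $\omega$ with $\mathbf 1\{x\ge2\}\le\omega(x)\le\mathbf 1\{x\ge1\}$. Given $j$, put

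$$\chi(t)=\delta_j\,\omega(t/z_j)\lambda_j(t).$$

Since $\varepsilon$ is nondecreasing, $[\lambda,\lambda+\chi]\subset\mathcal F(\lambda,\varepsilon)$. From $\int_2^\infty g>1/40$ we get $\bar\chi(2z_j)>\delta_jK_j/40\ge48n_j$. Hence $\tau(48n_j)\ge2z_j$, and

$$r(48n_j)\ge2z_j\bar\chi(2z_j)\ge\delta_jd_j/20 .$$

Apply Proposition 3.1 with $\lambda'=\lambda_j$. Here $5\sigma\sqrt{n_j}\le5\sqrt2\cdot10^{-3}\delta_jd_j$, and $1/80-5\sqrt2\cdot10^{-3}>1/200$. Thus every sampler satisfies

$$\mathrm P_\lambda\{N>n_j\}\ge\tfrac34\mathrm P\{X_{\lambda-\lambda_j}\le\delta_jd_j/200\}-2\mathrm e^{-n_j}.$$

The blocks after the $j$th have total mean at most $2d_{j+1}=\delta_jd_j/800$. So with probability at least $1/2$, they contribute at most $\delta_jd_j/400$. Therefore

$$\mathrm P_\lambda\{N>n_j\}\ge\tfrac38\pi_j-2\mathrm e^{-n_j},\qquad\pi_j=\mathrm P\{X_{\lambda_1+\cdots+\lambda_{j-1}}\le\delta_jd_j/400\}. \tag{6.1}$$

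It remains to choose $z_j$. At that stage $d_j$ and $M_j:=K_1+\cdots+K_{j-1}$ are already fixed.

*Case (b).* The earlier blocks are compound Poisson, so $\pi_j\ge \mathrm e^{-M_j}$ whatever $z_j$ is. Since $\varepsilon(z)^2/z$ is unbounded, $n_j$ can be made arbitrarily large. Choose $z_j$ so that $2\mathrm e^{-n_j}\le\pi_j/8$ and $f(n_j)\pi_j\ge j$. By (6.1), $\mathrm E_\lambda f(N)\ge j/4$ for every $j$.

*Case (c).* Here $X_{\lambda_i}$ is Gamma with shape $K_i$, so $\mathrm P\{X_{\lambda_i}\le x\}\asymp x^{K_i}$ for $0<x\le1$. It follows that $\pi_j\ge c_j\delta_j^{M_j}$, with $c_j>0$ independent of $z_j$. Therefore

$$(n_j+1)\pi_j^{\,j}\ge10^{-6}c_j^{\,j}d_j\,\frac{\varepsilon(z_j)^{2+jM_j}}{z_j}.$$

The right-hand side is unbounded in $z_j$, because $\varepsilon(t)\ne O(t^a)$ for $a=1/(2+jM_j)$. Choose $z_j$ so that $n_j\pi_j^{\,j}\ge16j^j$. Then $2\mathrm e^{-n_j}\le2/n_j\le\pi_j/8$. By (6.1), for every $p>0$ and every $j\ge1/p$,

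$$\mathrm E_\lambda N^p\ge n_j^{1/j}\pi_j/4\ge j/4.\qquad∎$$

### 6.4. The counterexample for (a)

Without monotonicity, a block can be arranged so that its sum reveals which jumps occurred. This raises the cost from $\delta^2K$ to $\delta K$, which is the cost of thinning.

*6.4.1. Construction.* Let $d_1=1$. Suppose $d_j$ and integrable blocks $\lambda_1,\dots,\lambda_{j-1}$ have been chosen. Put $\pi_j=\exp\{-\sum_{i<j}\int\lambda_i\}$. For $z>0$, let

$$\delta=\varepsilon(z),\qquad K=\lfloor d_j/(2z)\rfloor,\qquad n=\lfloor\delta K/24\rfloor .$$

Let $q$ be the joint law of $K$ independent $\mathrm{Poisson}(1)$ variables. Let $G$ be the finite set of $m\in\mathbb Z_+^K$ that have $\sum_im_i\le2K$ and at least $K/4$ zero coordinates. By the law of large numbers, $q(G)\to1$ as $K\to\infty$. Since $\varepsilon(z)/z$ is unbounded, $n$ and $K$ can be made arbitrarily large. Fix $z=z_j$ such that

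$$q(G)\ge3/4,\qquad2\mathrm e^{-n}\le\pi_j/4,\qquad f(n)\pi_j\ge j. \tag{6.2}$$

Take $a_1,\dots,a_K\in(z,2z)$ linearly independent over $\mathbb Q$, and put $x_m=\sum_im_ia_i$ for $m\in\mathbb Z_+^K$. The $x_m$ are distinct, and only finitely many lie in any bounded interval. So there is $s\in(0,d_j)$ with

$$|x_m-x_{m'}|>2s\qquad\text{for all } m\in G,\ m'\in\mathbb Z_+^K\setminus\{m\}. \tag{6.3}$$

Let $\eta=\mathrm e^{-3n}/|G|$, which is at most $1/4$. For each $i\le K$, let $\psi_i$ be a smooth probability density supported in $(z,2z)$ and within distance $\eta s/(4K)$ of $a_i$. Set

$$\lambda_j=\psi_1+\cdots+\psi_K,\qquad d_{j+1}=\min(z/4,\ \eta s/8).$$

Then $\int t\lambda_j(t)\,\mathrm dt\le d_j$ and $d_{j+1}\le d_j/8$. Hence $\lambda=\sum_j\lambda_j$ is a Lévy density with $\int\lambda=\infty$. It is smooth because the sum is locally finite on $(0,\infty)$.

*6.4.2. Complexity.* Fix $j$ and keep the notation of stage $j$. For $m\in G$, let

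$$B_m=[x_m-s,x_m+s],\qquad\chi_m=\delta\sum_{i:\,m_i=0}\psi_i,$$

and let $B=\bigcup_{m\in G}B_m$. Each band $[\lambda,\lambda+\chi_m]$ is contained in $\mathcal F(\lambda,\varepsilon)$.

Let $Y$ follow either $\mathrm{ID}(\lambda)$ or $\mathrm{ID}(\lambda+\chi_m/2)$, and write

$$Y=Y_0+x_M+\Delta .$$

Here $Y_0$ is the contribution of the blocks before the $j$th, and $M=(M_1,\dots,M_K)$ counts the jumps arising from $\psi_1,\dots,\psi_K$. The term $\Delta$ collects the displacements of those jumps from the $a_i$, together with all later blocks. Then $Y_0$ is independent of $(M,\Delta)$, and

$$\mathrm E|\Delta|\le2K\cdot\frac{\eta s}{4K}+2d_{j+1}\le\eta s .$$

So $\mathrm P\{|\Delta|>s\}\le\eta$. Under $\mathrm{ID}(\lambda)$, we have $M\sim q$, and hence

$$\mathrm P_\lambda\{X\in B\}\ge\pi_j\,[q(G)-\eta]\ge\pi_j/2. \tag{6.4}$$

Now let $Y\sim\mathrm{ID}(\lambda+\chi_m/2)$. Every point of $B_m$ is at most $4Kz+s\le3d_j$, while every jump of an earlier block exceeds $4d_j$. So $Y\in B_m$ implies $Y_0=0$. If also $|\Delta|\le s$, then $M=m$ by (6.3).

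The mean of $M_i$ is now $1+\delta/2$ at the zero coordinates of $m$, and 1 elsewhere. Consequently,

$$\mathrm P\{Y\in B_m\}\le \mathrm e^{-\delta K/8}q(m)+\eta\le \mathrm e^{-3n}q(m)+\eta .$$

Apply Theorem 3.1 to each pair $(\chi_m,B_m)$ and sum over $m\in G$. For every sampler, this gives

$$\mathrm P_\lambda\{N\le n,\ X\in B\}\le4^n(\mathrm e^{-3n}+|G|\eta)\le2\mathrm e^{-n}.$$

Together with (6.2) and (6.4), it shows that $\mathrm P_\lambda\{N>n\}\ge\pi_j/4$, and so $\mathrm E_\lambda f(N)\ge j/4$. Since $j$ is arbitrary, the proof of Theorem 6.1 is complete. ∎
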